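# Taylor's formula for mollified derivatives without epi-convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the Lagrange theorem and Taylor's formula of Crespi, La Torre and Rocca for locally integrable, strongly semicontinuous functions. The proof averages a single increment over small balls and needs no convergence theorem for the mollified functions. It covers every order $k$ at once, provided that the mollifiers are of class $\mathcal C^k$ and the formula does not contain $+\infty-\infty$. The necessary optimality conditions of those authors are then deduced. Their sufficient conditions are proved under a first-order hypothesis at the reference point, and examples show that it cannot be omitted.

**Keywords:** Mollified derivatives, Taylor's formula, Strong semicontinuity, Optimality conditions.

## 1 Introduction

In this paper we simplify the proof of the central result of Crespi, La Torre and Rocca [1, Theorem 4]. It says that a locally integrable, strongly lower semicontinuous function satisfies
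$$f(x+td)-f(x)\le t\,\overline{\mathcal D}_\psi f(x;d)+\frac{t^2}{2}\,\overline{\mathcal D}^2_\psi f(\xi;d)$$
for some $\xi\in[x,x+td]$, when $t>0$, the mollifiers are $\mathcal C^2$ and the sum is defined. The theorem also contains the corresponding mean value inequality, and the reverse inequalities for strongly upper semicontinuous functions. All the second-order optimality conditions of [1] rest on it.

Strong semicontinuity and first-order mollified derivatives are due to Ermoliev, Norkin and Wets [4]. They proved that the mollifications of a strongly lower semicontinuous function epi-converge to it. Epi-convergence is still the tool used for smoothing discontinuous problems, for instance by Feinberg, Kasyanov and Royset [6] and by Norkin, Pichler and Kozyriev [7]. The second-order theory was continued in [2] and carried to vector problems in [3].

The only earlier proof of Taylor's formula that we know is the one in [1]. It treats the two ends of the segment separately and invokes one half of the epi-convergence theorem at each end. We work instead with the increment $y\mapsto f(y+td)-f(y)$. This function is lower semicontinuous wherever $f$ is continuous, and a lower bound for it on a ball survives averaging. Nothing more is required. We keep from [1] the idea of expanding the mollified functions and passing to a limit of the intermediate points. The idea of mollifying at continuity points, with a radius adapted to each point, comes from [4].

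Theorem numbers and comments concerning [1] refer to the working paper. We have not examined the proofs in its journal version or in [2, 3].

Section 2 fixes the definitions. Section 3 contains the proof of Taylor's formula, which is independent of everything after it. Sections 4 and 5 derive the optimality conditions for unconstrained and constrained problems.

## 2 Preliminaries

Throughout, the functions to be mollified map $\mathbb R^m$ to $\mathbb R$ and are locally integrable. We write $B(x,\rho)$ for a closed ball and $S$ for the unit sphere. Lower and upper semicontinuity are abbreviated l.s.c. and u.s.c.

**Definition 1** *A* sequence of mollifiers *consists of bounded measurable functions $\psi_n\ge0$ such that $\int\psi_n=1$ and $\psi_n=0$ outside $B(0,\rho_n)$, where $\rho_n\downarrow0$. The* mollified functions *of $f$ are*
$$f_n(x):=\int_{\mathbb R^m}f(x-z)\psi_n(z)\,dz=\int_{\mathbb R^m}f(z)\psi_n(x-z)\,dz .$$

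These are denoted by $\psi_{\epsilon_n}$ and $f_{\epsilon_n}$ in [1]. If $\psi_n\in\mathcal C^k$, differentiation under the last integral shows that $f_n\in\mathcal C^k$.

**Definition 2 ([4])** *The function $f$ is* strongly lower semicontinuous *(s.l.s.c.) if it is l.s.c. and, for every $x$, there are continuity points $y_j$ of $f$ with $y_j\to x$ and $f(y_j)\to f(x)$. It is* strongly upper semicontinuous *(s.u.s.c.) if $-f$ is s.l.s.c.*

## 3 Mollified derivatives and Taylor's formula

For $F\in\mathcal C^k$, let $\partial_d^kF(y)$ be the $k$-th derivative of $s\mapsto F(y+sd)$ at $0$. Thus $\partial^1_dF(y)=\nabla F(y)^\top d$ and $\partial_d^2F(y)=d^\top HF(y)\,d$, where $HF$ is the Hessian.

**Definition 3 ([4, 1] for $k=1,2$)** *For mollifiers of class $\mathcal C^k$, the* upper *and* lower mollified derivatives *of order $k$ are*
$$\overline{\mathcal D}^k_\psi f(x;d):=\sup_{x_n\to x}\limsup_{n\to\infty}\partial_d^kf_n(x_n),\qquad \underline{\mathcal D}^k_\psi f(x;d):=-\overline{\mathcal D}^k_\psi(-f)(x;d).$$
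*The superscript is dropped when $k=1$.*

This definition allows us to skip indices. If $n_1<n_2<\cdots$ and $y_j\to x$, then
$$\limsup_{j\to\infty}\partial_d^kf_{n_j}(y_j)\le\overline{\mathcal D}^k_\psi f(x;d),\tag{1}$$
as one sees by taking $x_{n_j}=y_j$, and $x_n=x$ for all other $n$.

The cases $k=1$ and $k=2$ of the next statement are parts i) and ii) of [1, Theorem 4].

**Theorem 1 (Lagrange theorem and Taylor's formula)** *Let $f$ be s.l.s.c., let the mollifiers be of class $\mathcal C^k$ with $k\ge1$, and let $x,d\in\mathbb R^m$ and $t>0$. There is $\xi\in[x,x+td]$ such that*
$$f(x+td)-f(x)\le\sum_{i=1}^{k-1}\frac{t^i}{i!}\,\overline{\mathcal D}^i_\psi f(x;d)+\frac{t^k}{k!}\,\overline{\mathcal D}^k_\psi f(\xi;d),\tag{2}$$
*provided that the right-hand side does not contain both $+\infty$ and $-\infty$. For s.u.s.c. $f$ the same holds with lower derivatives and the inequality reversed.*

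**Proof:** Put $g(y):=f(y+td)-f(y)$ and take $y_j\to x$ as in Definition 2. Since $f$ is l.s.c. and $f(y_j)\to f(x)$, we have $\liminf_j g(y_j)\ge g(x)$. Since $f$ is l.s.c. and is continuous at $y_j$, the function $g$ is l.s.c. at $y_j$. So we can choose $n_1<n_2<\cdots$ such that $g\ge g(y_j)-1/j$ on $B(y_j,\rho_{n_j})$.

Average this inequality against $\psi_{n_j}$ and apply the classical Taylor formula. For some $s_j\in[0,t]$,
$$g(y_j)-\frac1j\ \le\ f_{n_j}(y_j+td)-f_{n_j}(y_j)\ =\ \sum_{i=1}^{k-1}\frac{t^i}{i!}\,\partial_d^if_{n_j}(y_j)+\frac{t^k}{k!}\,\partial_d^kf_{n_j}(y_j+s_jd).$$
Pass to a subsequence with $s_j\to s$ and set $\xi:=x+sd$. If a term on the right of (2) is $+\infty$, there is nothing to prove. Otherwise, take upper limits and apply (1) to each term to obtain (2).

For s.u.s.c. $f$, apply the result to $-f$. □

**Remark 1** The proof in [1] imports two facts from [4]. One is that $\liminf f_n(z_n)\ge f(z)$ along every sequence $z_n\to z$. The other is the construction of a sequence $x_n\to x$ with $f_n(x_n)\to f(x)$. Neither is used or reproved above: the points $y_j$ are those given by the hypothesis, and we never ask whether $f_{n_j}(y_j)$ converges.

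In fact, semicontinuity enters only through the following property of the increment:
$$g\text{ is l.s.c. at points }y_j\to x\text{ such that }\liminf_j g(y_j)\ge g(x).\tag{3}$$
This property does not imply epi-convergence. Adding to $f$ the characteristic function of $x+\mathbb Z\,td$ leaves $g$ and every $f_n$ unchanged, but changes $f(x)$.

The rest of this section prepares the applications. From now on the mollifiers are $\mathcal C^2$, although $\mathcal C^1$ is enough wherever only first derivatives occur.

**Proposition 1** *For $k=1,2$, the function $\overline{\mathcal D}^k_\psi f(\cdot\,;d)$ is u.s.c.*

**Proof:** Let $z_j\to x$ and let $c<\overline{\mathcal D}^k_\psi f(z_j;d)$ for all $j$. Definition 3 provides $n_1<n_2<\cdots$ and $y_j\in B(z_j,1/j)$ with $\partial_d^kf_{n_j}(y_j)>c$. By (1), $c\le\overline{\mathcal D}^k_\psi f(x;d)$. □

This property is also found in [1, Propositions 4 and 6].

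**Proposition 2** *If $f$ is s.l.s.c., then:*

*i)* $\displaystyle\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}{t}\le\overline{\mathcal D}_\psi f(x;d)$;

*ii)* $\displaystyle\limsup_{t\downarrow0}\frac{f(x+td)-f(x)-t\,\overline{\mathcal D}_\psi f(x;d)}{t^2/2}\le\overline{\mathcal D}^2_\psi f(x;d)$, *if $\overline{\mathcal D}_\psi f(x;d)$ is finite;*

*iii)* $\displaystyle\limsup_{t\downarrow0}\frac{f(x+td)+f(x-td)-2f(x)}{t^2}\le\overline{\mathcal D}^2_\psi f(x;d)$.

*If $f$ is s.u.s.c., the reverse inequalities hold with lower limits and lower derivatives.*

**Proof:** Parts i) and ii) follow from Theorem 1 and Proposition 1, since $\xi\to x$ as $t\downarrow0$.

For iii), note that $g(y):=f(y+td)+f(y-td)-2f(y)$ also has property (3), with the same points $y_j$. Adding two Taylor expansions and using the intermediate value theorem gives
$$f_n(y+td)+f_n(y-td)-2f_n(y)=t^2\,\partial^2_df_n(y+sd)\quad\text{for some }s\in[-t,t].$$
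The proof of Theorem 1 therefore yields $g(x)\le t^2\,\overline{\mathcal D}^2_\psi f(\xi;d)$ for some $\xi\in[x-td,x+td]$, and Proposition 1 applies again.

The last assertion follows on replacing $f$ by $-f$. □

## 4 Unconstrained Optimization

Let $\Omega\subseteq\mathbb R^m$ be open and consider
$$P_1)\qquad\min_{x\in\Omega}f(x).$$

**Theorem 2** *If $f$ is s.l.s.c. and $x_0$ is a local solution of $P_1)$, then $\overline{\mathcal D}_\psi f(x_0;d)\ge0$ and $\overline{\mathcal D}^2_\psi f(x_0;d)\ge0$ for every $d\in\mathbb R^m$.*

**Proof:** At $x_0$, the quotients in parts i) and iii) of Proposition 2 are nonnegative for small $t$. □

This contains [1, Theorem 6], where the second inequality is obtained only for directions with $\overline{\mathcal D}_\psi f(x_0;d)=0$.

All the sufficient conditions follow from one lemma about a ray. We state it for a sum $L=h_0+\dots+h_p$ of s.u.s.c. functions, so that it also applies to a Lagrangian. Put
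$$A_k(y;d):=\sum_{i=0}^p\underline{\mathcal D}^k_\psi h_i(y;d),$$
with the value $-\infty$ if any term is $-\infty$. The proof consists of the classical maximum arguments for Dini derivatives and for Schwarz's symmetric derivative (see [8] for the latter).

**Lemma 1** *Let $x_0,d\in\mathbb R^m$ and $\alpha>0$, and assume one of the following:*

*i) $A_1(x_0;d)>-\infty$, and $A_1(x_0+sd;d)>0$ for all $s\in(0,\alpha)$;*

*ii) $A_1(x_0;d)\ge0$, and $A_2(x_0+sd;d)>0$ for all $s\in(0,\alpha)$.*

*Then $L(x_0+td)>L(x_0)$ for all $t\in(0,\alpha)$.*

**Proof:** The function $\varphi(s):=L(x_0+sd)-L(x_0)$ is u.s.c., so it attains a maximum on each compact interval. We apply Proposition 2 to each $h_i$ and add the results. At $x_0$ this gives
$$\liminf_{s\downarrow0}\varphi(s)/s\ge A_1(x_0;d).\tag{4}$$

i) At each $s\in(0,\alpha)$ we get $\varphi(s+\sigma)>\varphi(s)$ for small $\sigma>0$. On a compact subinterval of $(0,\alpha)$, the maximum is therefore attained only at the right endpoint. So $\varphi$ is strictly increasing on $(0,\alpha)$. By (4) its right limit at $0$ is nonnegative, and hence $\varphi>0$ on $(0,\alpha)$.

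ii) At each $s\in(0,\alpha)$ we get $\varphi(s+\sigma)+\varphi(s-\sigma)>2\varphi(s)$ for small $\sigma>0$. Fix $t\in(0,\alpha)$. The function $s\mapsto\varphi(s)-s\varphi(t)/t$ satisfies the same inequality, so it cannot attain its maximum over $[0,t]$ at an interior point. It vanishes at both ends and is therefore negative on $(0,t)$. Thus $\varphi(s)/s$ is strictly increasing on $(0,\alpha)$, and by (4) it is positive. □

**Theorem 3** *Let $f$ be s.u.s.c., let $x_0\in\Omega$, and let $\underline{\mathcal D}_\psi f(x_0;d)\ge0$ for all $d\in S$. Suppose that for each $d\in S$ there are $k\in\{1,2\}$, $\alpha>0$ and a neighborhood $U$ of $d$ such that*
$$\underline{\mathcal D}^k_\psi f(x_0+td';d')>0\qquad\text{for all }t\in(0,\alpha),\ d'\in U\cap S.$$
*Then $x_0$ is a strict local solution of $P_1)$.*

**Proof:** Cover $S$ by finitely many of the neighborhoods and take the least of their numbers $\alpha$. Apply Lemma 1 with $L=f$ in every unit direction. □

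**Remark 2** This gives [1, Theorem 7], read as in its proof, where the case $\underline{\mathcal D}_\psi f(x_0;d)<0$ is tacitly excluded. The function $f(x)=x$ on $\mathbb R$ shows that the exclusion is needed.

## 5 Constrained Optimization

We first consider, for $K\subseteq\mathbb R^m$, the problem
$$P_2)\qquad\min_{x\in K}f(x).$$

**Definition 4** *The cone $F(K,x_0)$ of* feasible directions *consists of those $d$ with $x_0+td\in K$ for all small $t\ge0$. The* Bouligand cone *$T(K,x_0)$ consists of the limits of sequences $d_j$ such that $x_0+t_jd_j\in K$ for some $t_j\downarrow0$.*

**Theorem 4 ([1, Theorem 8])** *Let $f$ be s.l.s.c., let $x_0$ be a local solution of $P_2)$, and let $d\in F(K,x_0)$. Then $\overline{\mathcal D}_\psi f(x_0;d)\ge0$. If equality holds, then $\overline{\mathcal D}^2_\psi f(x_0;d)\ge0$.*

**Proof:** We have $f(x_0+td)\ge f(x_0)$ for small $t>0$. Apply parts i) and ii) of Proposition 2. □

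Next we consider inequality constraints:
$$P_3)\qquad\min_{x\in\Gamma}f(x),\qquad\Gamma:=\{x: g_i(x)\le0,\ i=1,\dots,r\}.$$
For $x_0\in\Gamma$ put $I:=\{i:g_i(x_0)=0\}$. Terms with a zero multiplier are omitted from all sums.

**Theorem 5 ([1, Theorems 10 and 11])** *Let $x_0$ be a local solution of $P_3)$. Let $f$ and $g_i$, $i\in I$, be s.l.s.c., with finite first-order upper mollified derivatives at $x_0$ in all directions. Let the other $g_i$ be u.s.c.*

*i) There are $\tau\ge0$ and $\lambda_i\ge0$, $i\in I$, not all zero, such that*
$$\tau\,\overline{\mathcal D}_\psi f(x_0;d)+\sum_{i\in I}\lambda_i\overline{\mathcal D}_\psi g_i(x_0;d)\ge0\qquad\text{for all }d\in\mathbb R^m.\tag{5}$$

*ii) For any such multipliers, put $\Gamma(\lambda):=\{x\in\Gamma:\sum_{i\in I}\lambda_ig_i(x)=0\}$. If $d\in F(\Gamma(\lambda),x_0)$ gives equality in (5), then*
$$\tau\,\overline{\mathcal D}^2_\psi f(x_0;d)+\sum_{i\in I}\lambda_i\overline{\mathcal D}^2_\psi g_i(x_0;d)\ge0,$$
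*whenever this sum is defined.*

**Proof:** i) No direction $d$ makes all the derivatives in (5) negative. Otherwise, by Proposition 2 i) and the upper semicontinuity of the inactive constraints, $x_0+td$ would be feasible with $f(x_0+td)<f(x_0)$ for small $t>0$. These derivatives are finite, and they are convex in $d$ because they are suprema of upper limits of linear functions.

The theorem of Fan, Glicksberg and Hoffman [5] states that if finitely many real convex functions on $\mathbb R^m$ are never all negative at the same point, then some nontrivial nonnegative combination of them is nonnegative everywhere. This gives (5).

ii) Multiply the quotients of Proposition 2 ii) for $f$ and $g_i$ by $\tau$ and $\lambda_i$, and add. The first-order terms sum to zero. For small $t>0$ the result is $2\tau\,[f(x_0+td)-f(x_0)]/t^2\ge0$. Taking upper limits proves the claim. □

We treat the sufficient conditions for the two problems together. For $P_2)$ take $L=f$. For $P_3)$ take $K=\Gamma$ and $L=f+\sum_{i\in I}\lambda_ig_i$, with any fixed $\lambda_i\ge0$, so that
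$$A_k=\underline{\mathcal D}^k_\psi f+\sum_{i\in I}\lambda_i\underline{\mathcal D}^k_\psi g_i .$$

**Theorem 6** *Let $x_0\in K$, and let $f$ (and, for $P_3)$, each $g_i$ with $i\in I$) be s.u.s.c. Suppose that for each $d\in T(K,x_0)\cap S$ there are $\alpha>0$ and a neighborhood $U$ of $d$ such that every $d'\in U\cap S$ satisfies i) or ii) of Lemma 1 with this $\alpha$. Then $x_0$ is a strict local solution.*

**Proof:** In both problems $L\le f$ on $K$, with equality at $x_0$. If the conclusion fails, there are points $x_0+t_jd_j\in K$ with $t_j\downarrow0$, $d_j\in S$ and $L(x_0+t_jd_j)\le L(x_0)$. Along a subsequence, $d_j\to d\in T(K,x_0)\cap S$. Eventually $d_j\in U$ and $t_j<\alpha$, which contradicts Lemma 1. □

Theorem 6 is a corrected form of [1, Theorems 9 and 12]. The bound on $A_1(x_0;d')$ for directions $d'$ near $d$ is absent from case i) of Theorem 9 and from both cases of Theorem 12. Without it, both theorems fail. In the following examples $x_0$ is the origin of the $(u,v)$-plane and $d'=(a,b)$.

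**Example 1** Let $f(u,v)=u-1$ for $v>0$ and $f(u,v)=u$ for $v\le0$, and let $K=\{(u,u^2):u\ge0\}$. Then $f$ is s.u.s.c. and the only unit tangent direction is $d=(1,0)$. Since $\partial f_n/\partial u\equiv1$ and $f$ is locally affine off the $u$-axis,
$$\underline{\mathcal D}_\psi f(0;d)=1,\qquad\underline{\mathcal D}_\psi f(td';d')=a>0$$
for all $t>0$ and all $d'$ near $d$. So case i) of [1, Theorem 9] holds. However, $f(u,u^2)=u-1<f(0,0)$ for $0<u<1$.

**Example 2** Let $f(u,v)=v+u^2/2$, $g_1(u,v)=-v-u^2$ and $\lambda_1=0$. The tangent cone is the closed upper half-plane. The mollified derivatives are the classical ones:
$$A_1(td';d')=b+ta^2,\qquad A_2(td';d')=a^2.$$
Unit directions with positive second component satisfy case i) of [1, Theorem 12], and $(\pm1,0)$ satisfy case ii). However, the points $(u,-u^2)$ are feasible and $f(u,-u^2)=-u^2/2<f(0,0)$ for $u\ne0$.
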